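# Ladders, Cacti, and Rewritability into Nested Monadic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested monadically defined queries (MQ⁺) and nested guarded queries (GQ⁺) are Datalog fragments with decidable containment. The usual example of a guarded query that is not monadic searches for a ladder. We ask whether ladders are the only obstacle, and show that there is exactly one more.

A homomorphism-preserved query that is definable in guarded second-order logic, such as any GQ⁺ query, can be expressed in MQ⁺ if and only if its answers have witnesses that exclude a fixed ladder and a fixed cactus as minors. For linear MQ⁺, a binary tree replaces the cactus. We also show that it is decidable whether a GQ⁺ query can be expressed in MQ⁺, and that a rewriting of least nesting depth can then be computed. Every additional level of nesting increases expressive power.

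## 1 Introduction

Datalog fragments with decidable containment usually restrict the tuples that recursion may carry. Bourhis, Krötzsch and Rudolph [5] compare two such restrictions. In a monadic query, recursion carries one element. In a guarded query, it carries elements that occur together in a database fact. Both kinds may refer to a fixed tuple of *flags*, and both can be nested. This gives the languages $\mathsf{MQ}^k$ and $\mathsf{GQ}^k$, with unions $\mathsf{MQ}^+$ and $\mathsf{GQ}^+$. Each level of nesting adds an exponential to the complexity of containment, whereas guards add nothing.

To illustrate what guards can express, [5] gives a query that walks along a ladder. Are ladders the only reason why a guarded query can fail to be monadic? Can one tell from a query whether its guards are needed, and how much nesting it takes to avoid them? Several lines of work bear on these questions.

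**Flag-and-check queries.** Rudolph and Krötzsch [17] introduced $\mathsf{MQ}^1$ and $\mathsf{MQ}^+$ and separated them. Bodirsky, Knäuer and Rudolph [4] proved that a ladder query is not definable in monadic second-order logic (MSO), and hence not in $\mathsf{MQ}^+$. They also showed that $\mathsf{GQ}^+$ lies in guarded second-order logic (GSO), and that some MSO-definable Datalog query is not in $\mathsf{GQ}^+$. The obvious candidate for a characterization of $\mathsf{MQ}^+$, the intersection of MSO and Datalog, therefore fails.

**Rewritability.** Rewritability into monadic Datalog is proposed as a research direction in [5]. Feier, Kuusisto and Lutz [10] decide it for monadic disjunctive Datalog. Benedikt, Bourhis and Vanden Boom [1] decide definability in guarded negation and unary negation fixpoint logic of a *given* width. Figueira and Morvan [11] use best under-approximations to decide whether a union of conjunctive regular path queries has a *given* semantic treewidth. In our problem, neither the width nor the depth of the rewriting is given.

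**Excluded minors.** Huynh, Joret, Micek, Seweryn and Wollan [14] describe the graphs that exclude a ladder. Excluded minors also govern the complexity of conjunctive queries [6], and binary tree minors govern linear Datalog rewritability for $\mathcal{EL}$ ontologies [16].

**Cost functions.** Questions about the existence of bounds, such as star height [15] and boundedness of guarded fixpoints [2], can be solved with automata with counters. We use the resulting theory of regular cost functions [3, 7, 8].

We are not aware of an earlier characterization of $\mathsf{MQ}^+$, or of a decision procedure for expressibility in it or in any of its levels. Our contributions are as follows.

- We characterize $\mathsf{MQ}^+$ among the homomorphism-preserved GSO-definable queries by two excluded minors, a ladder and a cactus (Theorem 6). Both obstacles occur in frontier-guarded Datalog without flags or nesting. For linear queries, a binary tree replaces the cactus (Theorem 17).
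- We show that the nesting hierarchies of [5] are strict. Some linear monadic query of depth $k+1$ is not even in $\mathsf{GQ}^k$ (Theorem 5).
- For a Datalog query given with an equivalent GSO formula, and thus for every $\mathsf{GQ}^+$ query, we decide expressibility in $\mathsf{MQ}^k$. If the query is Boolean and has no constants, we also decide expressibility in monadic Datalog (Theorem 12).
- For the same inputs, we decide expressibility in $\mathsf{MQ}^+$ and compute the least nesting depth (Theorem 14). The key step is that a bounded number of levels suffices along any single path of a tree decomposition.

Proofs that are omitted from the main text are in Appendix B.

## 2 Preliminaries

Database instances are finite and nonempty. For Datalog queries, equivalence on finite instances implies equivalence on all instances.

**Queries.** A *flag-and-check program* is a set of Datalog rules that may use special constants $\lambda_1,\dots,\lambda_m$, called flags, and a nullary predicate $\mathsf{hit}$. It holds for $\bar a$ if it derives $\mathsf{hit}$ when the flags denote $\bar a$. Such programs have depth 1. A program of depth $k+1$ may use programs of depth $k$ as predicates in rule bodies. A query is a program with some arguments existentially quantified.

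A program is *monadic* if its intensional (IDB) predicates other than $\mathsf{hit}$ are unary. It is *guarded* if the head variables of each rule occur together in an extensional body atom. It is *linear* if each body has at most one IDB atom. Imposing these conditions at all levels gives $\mathsf{MQ}^k$, $\mathsf{GQ}^k$, $\mathsf{LinMQ}^k$ and $\mathsf{LinGQ}^k$. As in [5], monadic programs count as guarded.

Bodies may be empty, and head variables that are missing from the body range over the domain. We also allow equalities in monadic rule bodies, which changes none of the monadic languages. Equalities with a variable can be substituted away. An equality $c=d$ between flags or constants is tested by the rules $\to U(c)$ and $U(d)\to\mathsf{hit}$. A case distinction on these tests is a positive combination of programs, which preserves depth and linearity [5, Proposition 2].

GSO is MSO with quantification over sets of elements and sets of facts. A *GSO query* is a query that is GSO-definable and preserved under homomorphisms. Every $\mathsf{GQ}^+$ query translates effectively into both Datalog and GSO [4, 5].

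**Witnesses.** A *witness* for an answer $\bar a$ of $Q$ on $I$ is an instance $J$ with a homomorphism to $I$ that maps some answer of $Q$ on $J$ to $\bar a$. We write $G(J)$ for the Gaifman graph of $J$. The query *has witnesses in* a graph class if every answer on every instance has a witness $J$ with $G(J)$ in that class. Unfolding derivations shows that a Datalog query has witnesses of treewidth less than a computable number $w$.

It suffices to treat Boolean queries without constants. Given $Q$, replace each answer variable or constant $c$ by an existentially quantified variable marked with a fresh unary predicate $M_c$. The resulting query $Q^\circ$ has witnesses in the same classes as $Q$. A monadic rewriting of $Q$ gives one of $Q^\circ$ if we turn the constants into flags, pass them to all subqueries, and test the markers. Conversely, we replace $M_c(x)$ by $x=c$ and pass the answer variables down as flags. Both translations preserve depth and linearity. In the proofs, $Q$ is therefore a Boolean GSO query without constants.

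**Types.** Conjunctive queries (CQs) may contain equalities. The graph $G(\varphi)$ of a CQ has the *quantified* variables as vertices, and two are adjacent if they share an atom.

**Lemma 1.** *If $\psi_1\wedge\dots\wedge\psi_r\models\varphi$ for CQs $\psi_i$ and $\varphi$, then there are CQs $\varphi_i$ in the free variables of $\psi_i$ such that $\psi_i\models\varphi_i$, $\varphi_1\wedge\dots\wedge\varphi_r\models\varphi$, and each $G(\varphi_i)$ is a subgraph of $G(\varphi)$.*

For CQs $\varphi$ and $\psi$, write $\varphi\le\psi$ if

1. every atom entailed by $\varphi$, including every equality, is entailed by $\psi$, and
2. $\varphi\wedge\chi\models Q$ implies $\psi\wedge\chi\models Q$ for every CQ $\chi$.

Clearly $\psi\models\varphi$ implies $\varphi\le\psi$. The atoms entailed by a conjunction of CQs follow from the atoms entailed by its conjuncts. Hence $\le$ is preserved by conjunction, existential quantification and renaming.

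A *type* is an equivalence class of this preorder, and $T(X)$ is the set of types of CQs with free variables in $X$. We apply logical operations directly to types. Conjunction is the least upper bound.

**Lemma 2.** *For finite $X$, the set $T(X)$ is finite. If $Q$ is given both in Datalog and in GSO, then these sets and the operations on them are computable.*

## 3 Witnesses of Nested Queries

A monadic derivation glues rule bodies together at single elements. Each body has a bounded number of variables, between which it places witnesses for subqueries. The following definition describes the resulting graphs. Throughout, $n\ge1$.

**Definition 1.** The class $\mathcal M_0(n)$ contains only the empty graph. A graph is in $\mathcal M_{k+1}(n)$ if it has a tree decomposition such that

- adjacent bags share at most one vertex;
- each bag has a subset of at most $n$ vertices, its *frame*, that contains all vertices shared with other bags; and
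- the rest of each bag, its *interior*, induces a graph in $\mathcal M_k(n)$.

The classes $\mathcal L_k(n)$ are defined in the same way with path decompositions. The classes $\mathcal G_k(n)$ are defined by letting adjacent bags share any clique. A hat, as in $\widehat{\mathcal M}_k(n)$, allows at most $n$ vertices to be deleted first.

Using a single bag, we see that $\widehat{\mathcal M}_k(n)\subseteq\mathcal M_{k+1}(n)$, and likewise for $\mathcal L$.

The *ladder* $L_m$ is the $2\times m$ grid. The *cactus* $C_{0,\ell}$ is a single vertex, its root. For $\ell\ge2$, the cactus $C_{h+1,\ell}$ is a cycle through a root and $\ell$ further vertices, each of which is the root of its own copy of $C_{h,\ell}$. We put $C_m=C_{m,m}$.

**Lemma 3.**

*(a) The classes $\mathcal L_k(n)\subseteq\mathcal M_k(n)\subseteq\mathcal G_k(n)$ grow with $k$ and $n$ and are closed under disjoint unions and induced subgraphs. The first two are closed under minors.*

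*(b) Let $H\in\mathcal M_k(n)$. For each vertex $v$ of $H$, add a new graph from $\mathcal M_j(n)$ and any edges between that graph and $v$. The result is in $\mathcal M_{k+j}(n)$. The same holds for $\mathcal L$.*

*(c) $L_{(n+1)^k}\notin\mathcal M_k(n)$, and $C_{k,\ell}\notin\mathcal G_k(n)$ for $\ell>n$.*

**Theorem 4.** *Let $k\ge1$. A GSO query is expressible in $\mathsf{MQ}^k$ if and only if it has witnesses in $\widehat{\mathcal M}_k(n)$ for some $n$. The same holds for $\mathsf{LinMQ}^k$ and $\widehat{\mathcal L}_k(n)$. Every $\mathsf{GQ}^k$ query has witnesses in some $\widehat{\mathcal G}_k(n)$.*

The rewriting uses types as IDB predicates, in the manner of canonical Datalog programs [4].

For lower bounds, call $I$ *rigid* for a query if the query has exactly one derivation tree on $I$, and unfolding this derivation with fresh variables reproduces $I$. If $J\to I$ is a witness, a derivation on $J$ projects to that unique derivation, and so yields a right inverse $I\to J$. Thus $G(I)$ is an induced subgraph of $G(J)$.

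**Example 1.** Let $P_0$ be true, and let $P_{j+1}$ be the program
$$
\begin{aligned}
a(\lambda,y)\wedge P_j(y)&\to U(y)\\
U(y)\wedge p(y,y')\wedge P_j(y')&\to U(y')\\
U(y)\wedge b(y,\lambda)&\to\mathsf{hit}.
\end{aligned}
$$
Turn $C_{h,\ell}$ into an instance $I_{h,\ell}$ by directing each cycle and labelling its edges $a,p,\dots,p,b$, starting from its root. Then $P_j$ holds exactly at the roots of subcacti of height at least $j$, and its derivation must go once around the cycle. So $I_{h,\ell}$ is rigid for $\exists x.P_h(x)$.

Deleting $n$ vertices from $C_{k+1,n+1}$ leaves an induced copy of $C_{k,n+1}$. By Lemma 3(c), the query $\exists x.P_{k+1}(x)$ therefore does not have witnesses in any $\widehat{\mathcal G}_k(n)$. With Theorem 4, we obtain the following.

**Theorem 5.** *For every $k\ge1$, some $\mathsf{LinMQ}^{k+1}$ query is not expressible in $\mathsf{GQ}^k$. Hence the nesting hierarchies of $\mathsf{MQ}$, $\mathsf{GQ}$, $\mathsf{LinMQ}$ and $\mathsf{LinGQ}$ are strict at every level.*

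## 4 Ladders and Cacti

We can now answer our first question.

**Theorem 6.** *A GSO query is expressible in $\mathsf{MQ}^+$ if and only if, for some $m$, it has witnesses that contain neither $L_m$ nor $C_m$ as a minor.*

Neither obstacle can be omitted.

**Example 2.** The following is a Boolean form of the ladder query of [5, Example 2], also used in [4]:
$$
\begin{aligned}
s(x,y)&\to U(x,y)\\
U(x,y)\wedge p(x,x')\wedge p(y,y')\wedge q(x',y')&\to U(x',y')\\
U(x,y)\wedge e(x,y)&\to\mathsf{hit}.
\end{aligned}
$$
Its unfoldings are rigid ladders, so it is not in $\mathsf{MQ}^+$. They have bounded pathwidth, so they exclude large cacti.

**Example 3.** Consider the guarded program
$$
\begin{aligned}
e(x)&\to U(x)\\
a(x,y)\wedge U(y)&\to V(x,y)\\
V(x,y)\wedge p(y,y')\wedge g(x,y')\wedge U(y')&\to V(x,y')\\
V(x,y)\wedge b(y,x)&\to U(x)\\
s(x)\wedge U(x)&\to\mathsf{hit}.
\end{aligned}
$$
Every block of an unfolding is a path plus one vertex. Such a block has no two disjoint cycles, so the unfoldings exclude $L_4$. The query is also MSO-definable, since $V(x,\cdot)$ is a reachability condition once $U$ is given.

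Now extend $I_{h,\ell}$ by $s$ at the root, $e$ at the leaves, and $g$-edges from the root of each cycle to the targets of the cycle's $p$-edges. These instances are rigid, so the query is not in $\mathsf{MQ}^+$.

Theorem 6 needs more than graph theory. Deep trees of copies of $K_{2,t}$, glued at their degree-two vertices, exclude both minors but lie in no fixed $\mathcal M_k(n)$. Types allow us to remove such repetition from witnesses. For a nondecreasing function $\beta$, call a graph *$\beta$-bounded* if deleting any $i$ vertices leaves at most $\beta(i)$ components.

**Lemma 7.** *For all $\beta$ and $r$ there is an $s$ with the following property. If $K$ is 2-connected and $\beta$-bounded, and $S$ is a set of at least $s$ vertices, then some cycle of $K$ is joined to $S$ by $r$ disjoint, possibly trivial, paths.*

We combine this with the following result [14, Theorem 1]: *for each $m$ there is a number of colours with which every graph without an $L_m$ minor can be vertex-coloured so that each connected subgraph without a cutvertex has a colour that occurs exactly once in it.*

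**Proposition 8.** *For all $\beta$ and $m$ there are $k$ and $n$ such that every $\beta$-bounded graph without $L_m$ and $C_m$ minors is in $\mathcal M_k(n)$.*

Theorem 6 now follows. Necessity is given by Theorem 4 and Lemma 3. For sufficiency, take a witness $J$ without the two minors that has as few elements as possible. For a set $X$ of elements, each component of $G(J)-X$ defines a CQ with free variables $X$, consisting of the facts that meet the component. If two components had the same type, we could delete one and still satisfy $Q$. Hence $G(J)$ is $\beta$-bounded for $\beta(|X|)=|T(X)|$, and Proposition 8 and Theorem 4 apply.

## 5 Approximating Queries on Tree Decompositions

To test the condition of Theorem 4 for a Datalog query, it is enough to consider instances of treewidth less than $w$. However, a witness may contain unboundedly many copies of each element of the instance, so MSO cannot guess it. We instead compute the best *type* that a witness of a given shape can have.

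A *network* is a finite rooted tree $t$ in which each node has one edge above it and at most two below. The edge above the root dangles. At most one lower edge dangles as well, and is called the *hole*. Each edge carries its own tuple of $w$ variables.

A *part* of $t$ is a single node, or a connected set of nodes with at most one edge leaving it downwards. For a part $p$, we write $\partial p$ for the variables on all edges leaving $p$. Partitions of $t$ always consist of parts. Contracting the parts of a partition $\rho$ gives a network $t/\rho$.

For a set $S$ of nodes, we define a partition $\pi_S$ using the familiar closure under least common ancestors (see [12]). It has a singleton for each node of $S$, and for each node with two lower edges that both lead to $S$ or to the hole. Its other parts are the components of what remains. The following properties are immediate.

- **(P1)** $\pi_\emptyset=\{t\}$ and $|\pi_S|\le6|S|+1$. Enlarging $S$ refines $\pi_S$.
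- **(P2)** If each part $p$ of a partition is divided by its own partition $\pi^p_{S\cap p}$, the result refines $\pi_S$.
- **(P3)** Each part is a union of parts of some $\pi_S$ with $|S|\le2$. Take its top node and the node above its hole.

Fix a tuple $\bar z$ of $2w$ further variables, which will stand for flags. We write $\varphi|_X$ for the result of quantifying all free variables outside $X\cup\bar z$. For a type $R(\bar z',\bar z)$, put $R\circ\varphi=\exists\bar z'\,(R\wedge\varphi[\bar z'/\bar z])$.

**Definition 2.** A *letter* for a node $v$ is a pair $(s,F)$, where $s\in T(\partial v)$ and $F$ is a monotone map on $T(\partial v\cup\bar z)$, such that for all $\chi$ and $R$,
$$
\text{(L1)}\quad s\le F(\chi)\le s\wedge\chi,\qquad\qquad
\text{(L2)}\quad F(R\circ\chi)\le R\circ F(\chi).
$$
Letters are ordered componentwise. From now on, each node $v$ of a network carries a letter $(s_v,F_v)$. The network is *concrete* if each $s_v$ is a quantifier-free CQ $\alpha_v$ and
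$$F_v(\chi)=\alpha_v\wedge\bigwedge_{x\in\partial v}\chi|_{x}.$$
In this case we write $\alpha_p=\bigwedge_{v\in p}\alpha_v$.

A concrete letter behaves like a monadic rule head: from a body $\chi$, it retains what is known about one element at a time. General letters will allow us to replace an entire part by one node.

A *summary* $\sigma$ assigns a type $\sigma(p)\in T(\partial p)$ to each part, with $\sigma(v)=s_v$ for single nodes. It represents what subqueries can find out about the part. It is *splittable* if $\sigma(p)\le\bigwedge_{q\in\rho}\sigma(q)$ for each partition $\rho$ of each part $p$. The next definition adds one level of monadic recursion on top of a summary.

**Definition 3.** Let $t$ have at least two nodes, and fix a summary $\sigma$, a number $n$ and a type $\chi\in T(\partial t\cup\bar z)$. Given types $N_v\in T(\partial v\cup\bar z)$ for the nodes, put $N_p=\sigma(p)$ for all larger parts, and let
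$$
B_S(N)=\bigwedge_{p\in\pi_S}N_p,\qquad
O_v=\bigwedge_{v\in S,\ |S|\le n}\big(\chi\wedge B_S(N)\big)\big|_{\partial v}.
$$
We call $N$ a *solution for $\chi$* if $F_v(O_v)\le N_v$ for all $v$. Using the least solution $N$, define
$$F_t^{\sigma,n}(\chi)=\bigwedge_{|S|\le n}B_S(N)\big|_{\partial t}.$$
Let $\mathrm{eq}_t$ equate $\partial t$ with the initial variables of $\bar z$. Put
$$
\sigma^+(t)=\exists\bar z\,\big(\mathrm{eq}_t\wedge F_t^{\sigma,n}(\mathrm{eq}_t)\big),\qquad
E^{\sigma,n}(t)=\big(\sigma^+(t),\ F_t^{\sigma,n}\wedge\sigma^+(t)\big).
$$
For a single node $v$, put $F_v^{\sigma,n}=F_v$, $\sigma^+(v)=s_v$ and $E^{\sigma,n}(v)=(s_v,F_v)$.

Here $B_S(N)$ is a rule body that inspects a few nodes directly and the remaining parts through subqueries. The type $\chi$ describes the portion of the body outside $t$.

**Lemma 9.** *$E^{\sigma,n}(t)$ is a letter, and $\sigma\le\sigma^+$. If $\sigma$ is splittable, so is $\sigma^+$.*

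For a part $p$ with at least two nodes, let $\sigma_{0,n}(p)$ be the conjunction of all atoms over $\partial p$ that $\bigwedge_{v\in p}s_v$ entails. This summary is splittable. We define
$$\sigma_{k+1,n}=\sigma_{k,n}^+,\qquad E_{k+1,n}=E^{\sigma_{k,n},n}.$$
These values are monotone in $k$, in $n$ and in the letters. On concrete networks they have the intended meaning. Let $d=|T(X)|$ for $|X|=5w$.

**Proposition 10.** *Let $p$ be a part of a concrete network.*

*(a) $\sigma_{k,n}(p)$ is the type of a CQ $\varphi(\partial p)$ with $\alpha_p\models\varphi$ and $G(\varphi)\in\mathcal M_k(21dwn)$.*

*(b) If $\alpha_p\models\varphi(\partial p)$ and $G(\varphi)\in\mathcal M_k(n)$, then $\varphi\le\sigma_{k,n+1}(p)$.*

The purpose of general letters is the following substitution property. Its bounds do not depend on the number of parts.

**Proposition 11.** *Let $\rho$ be a partition of $t$, let each node $p$ of $t/\rho$ carry a letter $a_p$, and let $j,k\ge1$.*

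*(a) If $E_{k,n}(p)\le a_p$ for all $p$, then $E_{k,n}(t)\le E_{k,n}(t/\rho)$.*

*(b) If $a_p\le E_{k,n}(p)$ for all $p$, then $E_{j,n}(t/\rho)\le E_{j+k,n^*}(t)$, where $n^*=113d^2n^2$.*

## 6 Deciding Rewritability at a Given Depth

**Theorem 12.** *Given a Datalog query with an equivalent GSO formula, and $k\ge1$, it is decidable whether the query is expressible in $\mathsf{MQ}^k$. If so, a rewriting can be computed. For Boolean queries of this kind without constants, the same holds for monadic Datalog.*

We use *cost formulas*. These are MSO formulas that may contain positive occurrences of atoms $|S|\le n$ (see Appendix A). By Lemma 2, networks are trees over a computable finite alphabet.

**Lemma 13.** *Suppose that for each type $\theta$, a cost formula defines "$\theta\le\sigma(p)$", where $\sigma$ may depend on $n$. Then for each letter $a$, one can construct a cost formula that defines "$a\le E^{\sigma,n}(p)$".*

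A tree automaton computes $\sigma_{0,n}$. So for each fixed $k$, cost formulas define "$\theta\le\sigma_{k,n}(p)$" and "$a\le E_{k,n}(p)$".

A *test network* is a concrete network $t$ without a hole such that $\alpha_t\models Q$ and $\alpha_t$ does not mention $\partial t$. Test networks form a regular tree language. Up to isolated elements, every model of $Q$ of treewidth less than $w$ is the canonical instance of such an $\alpha_t$. To see this, put the bags of a binary tree decomposition on the edges, link them by equalities, and add a new root.

To prove Theorem 12, we claim that $Q$ is expressible in $\mathsf{MQ}^k$ exactly if there is an $n$ such that every test network satisfies
$$\exists S\ \Big(|S|\le n\ \text{ and }\bigwedge_{p\in\pi_S}\sigma_{k,n}(p)\models Q\Big).\tag{1}$$

Suppose that (1) holds, and represent the conjuncts as in Proposition 10(a). Their conjunction has boundedly many free variables, and its graph is in $\mathcal M_k(21dwn)$. Passing to the canonical instance contracts the equalities. This gives a witness in $\widehat{\mathcal M}_k(n')$, with $n'$ independent of $t$, and Theorem 4 applies.

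Conversely, take a witness in $\widehat{\mathcal M}_k(n)$ for $\alpha_t$ and view it as a CQ. Replace its at most $n$ exceptional vertices by variables of $t$ that represent their images. Let $S$ contain a node incident with each of these variables. Lemma 1 splits the CQ along $\pi_S$, and Proposition 10(b) gives (1) with $n+1$.

Condition (1) is a cost formula, so the existence of $n$ is decidable. For fixed $n$ it is an MSO formula, so a suitable $n$ can then be found. The construction for Theorem 4 is effective by Lemma 2.

Finally, the proof of Theorem 4 with no flags shows that $Q$ is expressible in monadic Datalog exactly if it has witnesses in some $\mathcal M_1(n)$. This is tested by (1) with $k=1$ and $S=\emptyset$.

## 7 Deciding Rewritability at Unbounded Depth

Trying $k=1,2,\dots$ does not terminate on queries such as Example 3, and the formula (1) grows with $k$. We need a single formula in which the depth is itself a cost.

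**Theorem 14.** *Given a Datalog query with an equivalent GSO formula, it is decidable whether the query is expressible in $\mathsf{MQ}^+$. If so, a rewriting of least nesting depth can be computed. The problem is nonelementary for $\mathsf{GQ}^+$ queries.*

Cost logic can count the iterations of an operator on sets of nodes. The operator $\sigma\mapsto\sigma^+$ acts on parts, however, and a part is specified by *two* positions, its top and its hole. We remove the second position.

Let $\Sigma$ be the set of letters for nodes with one lower edge. We view a word in $\Sigma^+$ as a path-shaped network with a hole. On words, the hierarchy of approximations collapses.

**Lemma 15.** *One can compute a number $k_0\ge1$ such that for all $k,n$ there is an $n'$ with $\sigma_{k,n}(u)\le\sigma_{k_0,n'}(u)$ for all $u\in\Sigma^+$.*

Let $t$ have no hole. A *step* is a part that consists of a node and its descendants, possibly omitting all descendants along one of the node's lower edges. Each node is the top of at most three steps. Consider a part $q$ with at least two nodes. If $q$ has no hole, it is a step. Otherwise the path from its top to its hole divides it into steps $p_1,\dots,p_m$.

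An assignment $\Lambda$ of letters to steps thus determines a summary $\sigma^\Lambda$. In the first case, $\sigma^\Lambda(q)$ is the first component of $\Lambda(q)$. In the second case,
$$\sigma^\Lambda(q)=\sigma_{k_0,n}\big(\Lambda(p_1)\cdots\Lambda(p_m)\big).$$

For each step $p$, put $Y^n_0(p)=\emptyset$. Let $Y^n_{i+1}(p)$ consist of the letters $a$ such that

- $a\le E_{1,n}(p)$, or
- $a\le E^{\sigma^\Lambda,n}(p)$ for some $\Lambda$ with $\Lambda(q)\in Y^n_i(q)$ for all steps $q$.

These sets grow with $i$ and $n$.

**Lemma 16.** *The following hold uniformly for all steps $p$ of all networks without a hole.*

*(a) For all $k\ge1$ and $n$, there is an $n'$ with $E_{k,n}(p)\in Y^{n'}_k(p)$.*

*(b) For all $i$ and $n$, there are $k$ and $n'$ such that $a\le E_{k,n'}(p)$ for all $a\in Y^n_i(p)$.*

We can now prove Theorem 14. By Theorem 4 and Proposition 10, $Q$ is expressible in $\mathsf{MQ}^+$ exactly if there are $k,n$ with $\sigma_{k,n}(t)\models Q$ for all test networks $t$. By Lemma 16, this holds exactly if there is an $n$ such that, for every test network $t$, the set $Y^n_n(t)$ contains a letter whose first component entails $Q$.

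Attach a fixed finite tree to each node, so that each pair of a step and a letter is represented by one node. Then $Y^n_i$ is a set of nodes. The summary $\sigma^\Lambda$ is defined by the cost formula for $\sigma_{k_0,n}$ on words, evaluated along the path to the hole. By Lemma 13, a cost formula that is positive in $Y^n_i$ therefore defines $Y^n_{i+1}$. The existence of $n$ is then decidable by (C2) in Appendix A. If the answer is positive, Theorem 12 finds the least $k$ and a rewriting.

For the lower bound, containment of $\mathsf{MQ}^+$ queries $Q_1,Q_2$ is nonelementary [5, Theorem 13], and we may assume that they are Boolean and have no constants. Let $Q_L$ be the query of Example 2 over fresh predicates, and put $Q=Q_2\vee(Q_1\wedge Q_L)$. If $Q_1$ is contained in $Q_2$, then $Q$ is equivalent to $Q_2$. Otherwise, some instance satisfies $Q_1$ but not $Q_2$. Its disjoint union with a rigid ladder satisfies $Q$ but not $Q_2$, so every witness contains that ladder. Hence $Q$ is not expressible in $\mathsf{MQ}^+$.

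## 8 Linear Datalog

Linear derivations do not branch, so their witnesses have bounded pathwidth. Large cacti contain large binary trees, and in the linear case these trees are already an obstacle.

**Theorem 17.** *A GSO query is expressible in $\mathsf{LinMQ}^+$ if and only if, for some $m$, it has witnesses that contain neither $L_m$ nor the complete binary tree of height $m$ as a minor.*

Here, as in Theorem 6, the same witness must exclude both minors. The theorem therefore does not show that every query expressible both in $\mathsf{MQ}^+$ and in linear Datalog is expressible in $\mathsf{LinMQ}^+$.

## 9 Conclusions

The table summarizes our results. The characterizations hold for GSO queries. The decidability results hold for Datalog queries given with an equivalent GSO formula, which include all $\mathsf{GQ}^+$ queries.

| Target language | Witnesses | Expressibility |
|---|---|---|
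| Monadic Datalog (Boolean, no constants) | in some $\mathcal M_1(n)$ | decidable [Th. 12] |
| $\mathsf{MQ}^k$ | in some $\widehat{\mathcal M}_k(n)$ [Th. 4] | decidable [Th. 12] |
| $\mathsf{MQ}^+$ | exclude a ladder and a cactus [Th. 6] | decidable, nonelementary [Th. 14] |
| $\mathsf{LinMQ}^k$ | in some $\widehat{\mathcal L}_k(n)$ [Th. 4] | left open |
| $\mathsf{LinMQ}^+$ | exclude a ladder and a binary tree [Th. 17] | left open |

Our decision procedures freely conjoin derived information, which does not preserve linearity. The two open entries therefore need a further idea. We also leave open whether the least *guarded* nesting depth is computable, and which obstacles separate $\mathsf{GQ}^+$ from the intersection of Datalog and GSO.

## Appendix A: Cost Logic

We use three published results.

**(C1)** [7, Theorem 2.1]. For cost sentences $\Phi$ and $\Psi$, it is decidable whether for every $n$ there is an $n'$ such that each finite word that satisfies $\Phi$ with bound $n$ satisfies $\Psi$ with bound $n'$.

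**(C2)** [3]. Extend cost formulas by positive occurrences of $z\in\mu^nY.\{x:\Phi(x,Y)\}$, where $\Phi$ is positive in $Y$. This denotes the $n$-th iterate of the operator, starting from $\emptyset$. It is decidable whether there is an $n$ with which a given sentence holds on all finite labelled trees of bounded rank.

The result in [3] is for infinite trees with quantification over finite sets, where the encodings of finite trees are definable. Without the iteration operator, it is due to [8].

**(C3)** [7, Theorem 3.3]. A *stabilisation semigroup* is a finite ordered semigroup $\Sigma$ with a monotone map $e\mapsto e^\sharp$ from idempotents to idempotents such that $(e^\sharp)^\sharp=e^\sharp\le e$, and $(ab)^\sharp=a(ba)^\sharp b$ whenever $ab$ and $ba$ are idempotent.

For every threshold $M$, every word in $\Sigma^+$ is the sequence of leaves of a $\Sigma$-labelled tree of height at most $3|\Sigma|$ in which each inner node has one of these forms:

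- label $ab$, with two children labelled $a$ and $b$;
- an idempotent label $e$, with at most $M$ children, all labelled $e$;
- label $e^\sharp$, with more than $M$ children, all labelled by the idempotent $e$.

## Appendix B: Proofs

### Proofs for Section 2

**Proof of Lemma 1.** Take a homomorphism $f$ from $\varphi$ to the canonical instance of $\bigwedge_i\psi_i$ that fixes the free variables. Each element of this instance is either the value of a free variable or private to one $\psi_i$. Let $\varphi_i$ consist of

- the equalities between free variables that $\psi_i$ entails;
- the equalities of $\varphi$ whose variables $f$ maps to a private element of $\psi_i$; and
- the relational atoms of $\varphi$ that $f$ maps onto an atom of $\psi_i$. Here each argument with a non-private image is replaced by a free variable that equals the corresponding argument in $\psi_i$.

Quantify the variables with private images. Then $f$ shows that $\psi_i\models\varphi_i$, and $G(\varphi_i)$ is a subgraph of $G(\varphi)$. Together, the equalities of the first kind identify all free variables with the same value, so $\bigwedge_i\varphi_i\models\varphi$. ∎

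**Proof of Lemma 2.** By Courcelle's recognizability theorem [9], a GSO sentence distinguishes only finitely many classes of structures under gluing along a fixed tuple of possibly equal elements. There are also only finitely many atoms over $X$. So $T(X)$ is finite.

Suppose that $Q$ has witnesses of treewidth less than $w$, and apply Lemma 1 to such a witness for $\varphi\wedge\chi$. It follows that condition 2 in the definition of $\le$ need only be checked when $G(\chi)$ has treewidth less than $w$. For fixed $\varphi$ and $\psi$, being a counterexample is a GSO property of the canonical instance of $\chi$. GSO satisfiability is decidable on bounded treewidth [9], so $\le$ is decidable.

The same application of Lemma 1 shows that $\varphi$ has the type of a finite conjunction of its consequences of treewidth less than $w$. Such a conjunction can be written with $|X|+w$ variables. We therefore find all types by closing the types of atoms in that many variables under conjunction and quantification. ∎

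### Proofs for Section 3

**Proof of Lemma 3.** (a) A single bag with an empty frame raises $k$. Decompositions of disjoint graphs can be linked. Deleting a vertex preserves all conditions. For $\mathcal M$ and $\mathcal L$, so does deleting or contracting an edge, where a merged vertex belongs to a frame if either end did. In each case the interiors are handled by induction on $k$.

(b) We use induction on $k$, the case $k=0$ being trivial. Put the graph added at $v$ into one bag that contains $v$. Each new interior is the disjoint union of the old interior with its additions and the graphs added at frame vertices. It is therefore in $\mathcal M_{k-1+j}(n)$. The decomposition tree is unchanged, so the argument also covers $\mathcal L$.

(c) Both claims hold for $k=0$. For the induction step, note that an induced subgraph that cannot be disconnected by the intersection of any two adjacent bags lies in one bag. Indeed, we can direct each tree edge towards a side that contains the subgraph and take a sink.

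The ladder $L_{(n+1)^{k+1}}$ is 2-connected, so it lies in one bag. One of its $n+1$ disjoint copies of $L_{(n+1)^k}$ avoids the frame, contrary to the induction hypothesis.

The top cycle of $C_{k+1,\ell}$ is chordless, so no clique disconnects it, and it lies in one bag. One of the $\ell>n$ attached copies of $C_{k,\ell}$ avoids the frame. This copy is connected and meets the interior, so it lies in the interior. This again contradicts the induction hypothesis. ∎

**Proof of Theorem 4.** *From programs to witnesses.* Let a monadic program of depth $k$ hold on $I$, and let $n$ bound the number of variables per rule at all levels. Let $Z$ be a set of elements that contains the values of its flags and constants. We construct a witness $J$ that contains $Z$, is mapped to $I$ by the identity on $Z$, and satisfies $G(J)-Z\in\mathcal M_k(n)$.

Take a derivation tree of $\mathsf{hit}$. For each rule application, create one copy of each element outside $Z$ that it uses. The elements of the derived fact are shared with the parent application. Copy the extensional facts used. For each subquery atom, apply induction with $Z$ enlarged by the elements of this application, and attach the resulting witness to $Z$ and to the copies.

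Each application gives a bag whose frame consists of its copies. Its interior is a disjoint union of graphs in $\mathcal M_{k-1}(n)$. Adjacent bags share at most the one element of a derived fact. For a linear program, the tree is a path. For a guarded program, the shared elements occur in the copy of a guard and form a clique. Choosing $Z$ minimal at the top level proves all three claims about witnesses.

*From witnesses to programs.* Fix $n$. For each tuple $\bar x$ and each $\theta\in T(\bar x)$, we construct a monadic program $P_{k,\theta}(\bar x)$ of depth $k$ such that

1. every CQ $\varphi$ of type $\theta$ with $G(\varphi)\in\mathcal M_k(n)$ entails $P_{k,\theta}$, and
2. whenever $P_{k,\theta}$ holds for a tuple, so does some CQ of type $\theta$.

For $k=0$, take the finite disjunction of the quantifier-free CQs of type $\theta$. It is expanded in place wherever it is used.

For $k+1$, use flags $\bar\lambda$ for $\bar x$, and a unary predicate $U_\eta$ for each type $\eta(y,\bar x)$. Let $\bar y=y_0,\dots,y_n$. For each $\xi\in T(\bar y,\bar x)$, each set $D$ of pairs $(i,\eta)$ and each $j$, include the rule
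$$P_{k,\xi}(\bar y,\bar\lambda)\wedge\bigwedge_{(i,\eta)\in D}U_\eta(y_i)\ \to\ U_{\eta'}(y_j).$$
Here $\eta'(y_j,\bar x)$ is the type of $\xi\wedge\bigwedge_D\eta(y_i,\bar x)$ with all variables of $\bar y$ except $y_j$ quantified. Add the rule $U_\theta(y)\to\mathsf{hit}$.

By induction on derivations, $U_\eta(a)$ is derived only if some CQ of type $\eta$ holds for $a$ and the flags. This gives property 2.

For property 1, root a decomposition of $G(\varphi)$ and assign each atom to a bag that contains its quantified variables. Process the bags from the leaves upwards. Name the frame by $y_1,\dots,y_n$, let $\xi$ be the type of the bag's atoms with the interior quantified, and let $D$ list the types obtained for the children. The unused variable $y_0$ serves for empty intersections. Repeated pairs can be dropped because conjunction is idempotent. The rule then derives the type of the whole subtree at the vertex shared with the parent. At the root, this type is $\theta$.

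For path decompositions rooted at an end, only rules with $|D|\le1$ are needed, and these are linear.

Finally, if $Q$ has witnesses in $\widehat{\mathcal M}_k(n)$ or $\widehat{\mathcal L}_k(n)$, take $|\bar x|=n$, include $U_\theta(y)\to\mathsf{hit}$ for all $\theta\models Q$, and quantify $\bar x$. ∎

### Proofs for Section 4

**Proof of Lemma 7.** Put $q=2r^2+r$. We first find a path $P$ with $q$ disjoint paths from $P$ to $S$, called *teeth*. We use a depth-first search tree, as is done for rooted path minors in [13]. Every edge of $K$ joins two comparable vertices of this tree. Call a vertex *live* if its subtree meets $S$.

If some path from the root has $q$ vertices that are in $S$ or have a live child off the path, we are done.

Suppose next that a vertex has more than $q+\beta(q)$ live children, and let $P$ be the path from the root to it. Form the bipartite adjacency graph between the subtrees of these children and the vertices of $P$. A matching of size $q$ gives the teeth. Otherwise, Kőnig's theorem gives a vertex cover of size less than $q$. Deleting the vertices of $P$ in this cover turns more than $\beta(q)$ of the subtrees into components, which is impossible.

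If neither case occurs, then $|S|\le(q+\beta(q)+1)^q$. We choose $s$ larger than this.

Now let $C$ be a cycle through both ends of $P$. If $C$ is not joined to $S$ by $r$ disjoint paths, Menger's theorem gives a set $X$ of fewer than $r$ vertices that meets every path from $C$ to $S$. The vertices of $C$ divide $P$ into segments. Each segment has both ends on $C$ and lies on a cycle.

Fewer than $r$ teeth and fewer than $2r$ segments meet $X$. A tooth that avoids $X$ must start in a segment that meets $X$, since otherwise it would connect $S$ to $C$. So more than $r$ teeth start in a single segment. A cycle through this segment is as required. ∎

**Proof of Proposition 8.** We use induction on the number of colours in the colouring from [14], for all $\beta$ simultaneously. With no colours, the graph is empty. By Lemma 3(a), it suffices to treat each component $G$ separately.

Each block $K$ of $G$ has a vertex $v$ whose colour is unique in $K$. A path in $G$ between vertices of $K$ stays in $K$. Hence $K-v$ is $\beta'$-bounded for $\beta'(i)=\beta(i+1)$, and it uses fewer colours. Applying induction and putting $v$ back, we find that all blocks lie in one class $\mathcal M_k(n)$. We may assume that $m,n\ge2$ and that $n\ge s$, where $s$ is given by Lemma 7 for $\beta$ and $r=m+1$.

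Root $G$ at a vertex. The vertex of a block nearest to the root is its *top*, and its other vertices are *children* of the top. Let $G_v$ be induced by $v$ and its descendants. The *rank* of $v$ is the largest $h$ such that $G_v$ has a $C_{h,m}$ minor with $v$ in the branch set of the root. Ranks are less than $m$ and do not increase from parent to child.

A block $K$ whose top has rank $h$ contains at most $n$ vertices of rank $h$. Otherwise Lemma 7 gives a cycle minor of $K$ with $m+1$ branch sets, each containing a child of rank $h$. Extend one branch set to contain the top, if none does, and attach the cacti below the children in the other $m$ branch sets. The top would then have rank at least $h+1$.

We show by induction on $h$ that $G_v\in\mathcal M_{(h+1)(k+1)}(n)$ if $v$ has rank $h$. This is clear if $v$ has no children. Otherwise, let $W$ be the set of vertices of rank $h$ in $G_v$. For each block $K$ with its top in $W$, form a bag from $K$ and all $G_u$ with $u\in K\setminus W$. Its frame is $K\cap W$.

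These bags form a tree decomposition of $G_v$ in which adjacent bags share at most one vertex. By induction and Lemma 3(b), the interiors lie in $\mathcal M_{k+h(k+1)}(n)$. This proves the claim, and so $G\in\mathcal M_{m(k+1)}(n)$. ∎

### Proofs for Section 5

We use two observations throughout. If $\sigma$ is splittable and $s_v\le N_v$ for all $v$, then refining a partition $\pi$ increases $\bigwedge_{p\in\pi}N_p$. Moreover, a conjunction of types in the same $5w$ or fewer variables has at most $d$ distinct conjuncts.

We first compare a single level of recursion on $t$ and on $t/\rho$. Let $\sigma$ be splittable, and let $\rho$ have at least two parts. A tilde marks objects on $t/\rho$, and a superscript $p$ marks objects computed inside a part $p$. For a single node, $B^v_S(N)=N_v$. Summaries on $t$ and $t/\rho$ are compared on unions of at least two parts of $\rho$.

**Claim A.** *If $F_p^{\sigma,n}\le\tilde F_p$ for all $p\in\rho$ and $\sigma\le\tilde\sigma$, then $F_t^{\sigma,n}\le F_{t/\rho}^{\tilde\sigma,n}$.*

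*Proof.* Let $\tilde N$ be the least solution for $\chi$ on $t/\rho$. Inside each $p\in\rho$ with at least two nodes, let $N$ be the least solution for $\tilde O_p$. For singleton parts, put $N_v=\tilde N_v$.

Let $|S|\le n$, and let $\tilde S$ be the set of parts of $\rho$ that meet $S$. By (P2),
$$B_S(N)\le\bigwedge_{q\in\pi_{\tilde S}}B^q_{S\cap q}(N).$$
For each $q$ on the right, we have $B^q_{S\cap q}(N)|_{\partial q}\le\tilde N_q$. This is trivial for a single node of $t$. For any other $q\in\rho$, the left side is at most $F_q^{\sigma,n}(\tilde O_q)\le\tilde F_q(\tilde O_q)$. For a union of several parts, $S\cap q$ is empty and the left side is $\sigma(q)$.

Different parts share only boundary variables. Hence $B_S(N)|_{\partial t}\le B_{\tilde S}(\tilde N)|_{\partial t}$. For $v\in S\cap p$ with $p\in\rho$, we also obtain
$$\big(\chi\wedge B_S(N)\big)\big|_{\partial v}\le\big(\tilde O_p\wedge B^p_{S\cap p}(N)\big)\big|_{\partial v}.$$
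Thus $O_v\le O^p_v$, or $O_v\le\tilde O_p$ if $p$ is a singleton. So $N$ is a solution for $\chi$ on $t$, and the inequality for $\partial t$ proves the claim. ∎

**Claim B.** *If $\tilde F_p\le F_p^{\sigma,n}$ for all $p\in\rho$ and $\tilde\sigma\le\sigma$, then $F_{t/\rho}^{\tilde\sigma,n}\le F_t^{\sigma,n^*}$.*

*Proof.* Let $N$ be the least solution for $\chi$ on $t$ with bound $n^*$. For $p\in\rho$, put
$$\tilde N_p=\bigwedge_{S\subseteq p,\ |S|\le n}B^p_S(N)\big|_{\partial p}.$$
Say that a type has *weight* at most $c$ if it is below $B_S(N)$ for some $|S|\le c$. Weights are subadditive under conjunction and do not increase under quantification.

By (P3), each $N_q$ has weight at most 2. For sets $S$ and $\tilde S$ of size at most $n$, (P1) then bounds the weight of $B^p_S(N)$ by $14n$, that of $\tilde N_p$ by $14dn$, and that of $B_{\tilde S}(\tilde N)$ by $98dn^2$. So $\tilde O_p$ is below the conjunction of $\chi$ and a type of weight at most $98d^2n^2$.

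Consequently, whenever $v\in S\subseteq p$ and $|S|\le n$, there is a set $S'\ni v$ with $|S'|\le n^*$ and
$$\tilde O_p\wedge B^p_S(N)\le\chi\wedge B_{S'}(N).$$
If $p$ has at least two nodes, this shows that $N$ restricts to a solution for $\tilde O_p$ inside $p$. If $p=\{v\}$, it shows that $\tilde O_p\le O_v$. In both cases $\tilde F_p(\tilde O_p)\le F^{\sigma,n}_p(\tilde O_p)\le\tilde N_p$, so $\tilde N$ is a solution on $t/\rho$. The claim follows because each $B_{\tilde S}(\tilde N)$ has weight at most $n^*$. ∎

**Proof of Lemma 9.** The map $\varphi\mapsto R\circ\varphi$ is monotone and commutes with $|_X$. It satisfies $(R\circ\varphi)\wedge(R\circ\psi)\le R\circ(\varphi\wedge\psi)$, and $\varphi\le R\circ\varphi$ if $\bar z$ does not occur in $\varphi$. By (L2) for the nodes, if $N$ is a solution for $\chi$, then $R\circ N$ is one for $R\circ\chi$. Hence $F_t^{\sigma,n}$ satisfies (L2), and so does $F_t^{\sigma,n}\wedge\sigma^+(t)$.

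Given $\chi$, obtain $R$ by renaming $\partial t$ to the initial variables of $\bar z'$. Then $\chi=R\circ\mathrm{eq}_t$, so $F_t^{\sigma,n}(\chi)\le R\circ F_t^{\sigma,n}(\mathrm{eq}_t)$. The right side is entailed by $\chi\wedge\sigma^+(t)$. This proves (L1). The choice $S=\emptyset$ shows that $\sigma\le\sigma^+$.

For splittability, let $\rho$ be a partition of $t$ with at least two parts. Give $t/\rho$ the letters $E^{\sigma,n}(p)$ and the summary induced by $\sigma$. Put $\Gamma=\mathrm{eq}_t\wedge\bigwedge_{p\in\rho}\sigma^+(p)$ and $\tilde N_p=\Gamma|_{\partial p}$. Since $\sigma$ is splittable, each $B_{\tilde S}(\tilde N)$ is below $\Gamma$. By (L1), $\tilde N$ is then a solution for $\mathrm{eq}_t$. Claim A gives $F_t^{\sigma,n}(\mathrm{eq}_t)\le\Gamma$, and therefore $\sigma^+(t)\le\bigwedge_{p\in\rho}\sigma^+(p)$. ∎

**Proof of Proposition 10.** Both statements are immediate for single nodes and for $k=0$. We pass from $k$ to $k+1$.

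(a) Compute the least solution for $\mathrm{eq}_p$ by iteration, starting from $N_v=\alpha_v$. We maintain representatives
$$N_v=\alpha_v\wedge\bigwedge_{x\in\partial v}\delta_{v,x}(x,\bar z)$$
that are entailed by $\alpha_p\wedge\mathrm{eq}_p$. We also maintain that each $G(\exists x\,\delta_{v,x})$ has a decomposition as required for $\mathcal M_{k+1}(21dwn)$, with $x$ in a frame.

The next value of $\delta_{v,x}$ is $O_v|_x$. It is built from at most $d$ formulas $\mathrm{eq}_p\wedge B_S(N)$. Form a new bag whose frame contains their copies of the boundary variables of the parts of $\pi_S$. There are at most $d\cdot7n\cdot3w$ of these. The interior consists of the quantified variables of the representatives of $\sigma_{k,n}$, and is in $\mathcal M_k(21dwn)$ by induction. The old formulas $\delta$ are attached at single frame vertices. Entailment is preserved, since we only conjoin and quantify entailed formulas.

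The same construction gives a representative of $F_p^{\sigma_{k,n},n}(\mathrm{eq}_p)$. Substituting $\partial p$ for the variables of $\bar z$ that occur in it yields the required CQ.

(b) Let $N$ be the least solution for $\mathrm{eq}_p$, with summary $\sigma_{k,n+1}$ and bound $n+1$. Choose a substitution $f$ of network variables for the quantified variables of $\varphi$ under which $\alpha_p$ entails all atoms of $\varphi$. Root a decomposition of $G(\varphi)$, and assign each atom to a bag that contains its quantified variables.

Consider a bag that shares $x$ with its parent. Let $\delta(x,\bar z)$ be the CQ formed by the atoms at or below this bag, with $\partial p$ renamed to $\bar z$ and all other variables except $x$ quantified. We show, from the leaves upwards, that
$$\delta(f(x),\bar z)\le N_v\quad\text{whenever }f(x)\in\partial v.$$
If no vertex is shared, the claim is that $\delta(\bar z)\le N_v$ for every $v$.

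Let $S$ contain $v$ and, for each frame variable $y$, a node incident with $f(y)$. Take the atoms of the bag, quantify its interior and apply $f$ to its frame. This CQ is entailed by $\alpha_p$. Its graph is in $\mathcal M_k(n)$, and its free variables are boundary variables of $\pi_S$. By Lemma 1 and induction on $k$, it is below $\bigwedge_{q\in\pi_S}\sigma_{k,n+1}(q)\le B_S(N)$.

The formulas of the child bags are below $B_S(N)$ as well. Hence $\delta(f(x),\bar z)\le\mathrm{eq}_p\wedge B_S(N)$, and so $\delta(f(x),\bar z)\le O_v|_{f(x)}\le N_v$. At the root we obtain $\delta(\bar z)\le F_p^{\sigma_{k,n+1},n+1}(\mathrm{eq}_p)$, which gives $\varphi\le\sigma_{k+1,n+1}(p)$. ∎

**Proof of Proposition 11.** The case of a single part is trivial. Let $q$ range over the parts of $t$ that are unions of parts of $\rho$.

(a) We show that $\sigma_{i,n}(q)\le\sigma_{i,n}(q/\rho)$ for $i\le k$. For $q\in\rho$, this follows from the hypothesis. For other $q$ and $i=0$, it holds because the atoms entailed by a conjunction follow from those entailed by its conjuncts. The induction step is Claim A. Its last application also compares the second components of $E_{k,n}$.

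(b) We show that $\sigma_{i,n}(q/\rho)\le\sigma_{i+k,n^*}(q)$ for all $i$. For $q\in\rho$, this again follows from the hypothesis. For other $q$ and $i=0$, it holds because $\sigma_{k,n}(p)\le\bigwedge_{v\in p}s_v$, so the letters $a_p$ entail no new atoms. The second component of $E_{k,n}(p)$ is at most $F_p^{\sigma_{k,n},n}$. The induction step and the comparison of second components therefore follow from Claim B with $\sigma=\sigma_{i+k,n^*}$. ∎

### Proofs for Section 6

**Proof of Lemma 13.** The partition $\pi_S$ is MSO-definable, and set variables can encode a labelling $N$. To express $\theta\le(\chi\wedge B_S(N))|_{\partial v}$, guess a type below $\sigma(q)$ at the top of each non-singleton part $q\in\pi_S$. A tree automaton then evaluates the conjunction. It only needs to keep a type in the variables of the current edge, the hole, $\partial v$ and $\bar z$.

The statement $\theta\le O_v$ says that $\theta$ is below the conjunction of some set of types, each of which satisfies the preceding formula for some $S\ni v$ with $|S|\le n$. This is a cost formula. The statement $\theta\le\bigwedge_{|S|\le n}B_S(N)|_{\partial p}$ is expressed in the same way.

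Now $\theta\le F_p^{\sigma,n}(\chi)$ holds exactly if every labelling $N$ satisfies one of the following:

- there are $v$ and $\eta\le O_v$ with $F_v(\eta)\not\le N_v$, so that $N$ is not a solution; or
- $\theta\le\bigwedge_{|S|\le n}B_S(N)|_{\partial p}$.

All cardinality atoms and all formulas for $\sigma$ occur positively. Finally, $\theta\le\sigma^+(p)$ and $a\le E^{\sigma,n}(p)$ are finite positive combinations of such statements. ∎

### Proofs for Section 7

**Proof of Lemma 15.** We turn $\Sigma$ into a stabilisation semigroup.

If $n\ge|u|$, Definition 3 may select all nodes of $u$. By splittability, this choice dominates all others, and it does not use the summary. So $E_{k,n}(u)$ has the same value $[u]$ for all $k\ge1$ and $n\ge|u|$. Proposition 11 gives $[u_1\cdots u_m]=[[u_1]\cdots[u_m]]$. Hence $a\cdot b=[ab]$ is associative and monotone, and $[u]$ is the product of the letters of $u$. By monotonicity in $n$, we always have $E_{k,n}(u)\le[u]$.

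Let $e$ be idempotent, and write $e^m$ for the word of length $m$. Contracting two letters and applying Proposition 11(a) gives $E_{k,n}(e^{m+1})\le E_{k,n}(e^m)$. The eventual value of this sequence grows with $k$ and $n$. Let $e^\sharp$ be its largest value. Since $\Sigma$ is finite, there is a $c\ge3$ such that, for all idempotents $e$ and all $k,n\ge c$,
$$e^\sharp\le E_{k,n}(e^m)\ \text{ for all } m,\quad\text{with equality for all large } m.\tag{2}$$

The map $e\mapsto e^\sharp$ is monotone, and $e^\sharp\le e$. Suppose that $ab$ and $ba$ are idempotent. Consider the word with $2m+2$ letters that alternate between $a$ and $b$. We can group it into $m+1$ factors $ab$, or into $a$, then $m$ factors $ba$, then $b$. By Proposition 11 and (2), for large $k,n$ and then large $m$, its value under $E_{k,n}$ is $(ab)^\sharp$ by the first grouping and $a(ba)^\sharp b$ by the second. So these are equal.

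In the same way, $e^{2m}=e^me^m$ gives $e^\sharp=e^\sharp e^\sharp$. Applying Proposition 11(a) to $e^{m^2}=(e^m)^m$ gives $e^\sharp\le(e^\sharp)^\sharp$, and hence equality. Thus (C3) applies.

Given $k,n\ge c$, choose $M\ge c$ such that equality holds in (2) for all $e$ and all $m>M$. Take a tree for $u$ as in (C3). For a node of height $h$ with label $a$ and sequence of leaves $u'$, we claim that
$$E_{k,n}(u')\le a\le E_{1+ch,\,n_h}(u'),$$
where $n_0=M$ and $n_{h+1}=n_h^*$.

This is trivial at leaves. If the children have labels $a_1,\dots,a_m$, then in all three cases of (C3),
$$E_{k,n}(a_1\cdots a_m)\le a\le E_{c,M}(a_1\cdots a_m).$$
The two parts of Proposition 11 now give the induction step. At the root, we see that $1+3c|\Sigma|$ has the property required of $k_0$.

To compute a suitable $k_0$, search for a $k\ge1$ such that for every $n$ there is an $n'$ with $\sigma_{k+1,n}\le\sigma_{k,n'}$ on all words. Each test is decidable by Lemma 13 and (C1), and the search terminates by the preceding argument. Parts of words are words, and $\sigma\mapsto\sigma^+$ is monotone. By induction, level $k$ then dominates all higher levels in the same sense. ∎

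**Proof of Lemma 16.** (a) The case $k=1$ holds by definition. For the induction step, put $\Lambda(q)=E_{k,n}(q)$ for all steps $q$. By Proposition 11(a) and Lemma 15, $\sigma_{k,n}\le\sigma^\Lambda$ when $\sigma^\Lambda$ is computed with a sufficiently large bound $n'$, which depends only on $k$ and $n$. We also choose $n'\ge n$ large enough for the induction hypothesis. Then $E_{k+1,n}(p)\le E^{\sigma^\Lambda,n'}(p)$, so $E_{k+1,n}(p)\in Y^{n'}_{k+1}(p)$.

(b) The case $i=0$ is trivial. Suppose that $\Lambda(q)\le E_{k,m}(q)$ for all steps $q$, where $m\ge n$. Proposition 11(b) gives $\sigma^\Lambda\le\sigma_{k+k_0,m^*}$. Hence $E^{\sigma^\Lambda,n}(p)\le E_{k+k_0+1,m^*}(p)$. The same bound holds for $E_{1,n}(p)$. ∎

### Proofs for Section 8

**Proof of Theorem 17.** A graph in $\mathcal L_k(n)$ has a path decomposition with bags of size at most $kn$. To obtain it, add each frame to all bags of a decomposition of its interior, and concatenate. So these graphs exclude a binary tree. They exclude a ladder by Lemma 3. With Theorem 4, this proves necessity.

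For sufficiency, we show that all graphs without the two minors lie in one class $\mathcal L_k(n)$. We follow the proof of Proposition 8, omitting $\beta$. By induction on the number of colours, all blocks lie in some $\mathcal L_k(n)$ with $n\ge2$. The rank of $v$ is now the largest height of a complete binary tree minor of $G_v$ with $v$ in the branch set of the root.

A vertex of rank $h$ has at most one child of rank $h$. Indeed, it is joined to any two of its children, within their blocks, by paths that meet only in the vertex itself. For children in the same block, this follows from 2-connectivity. Two children of rank $h$ would thus give rank $h+1$.

The set $W$ of vertices of maximal rank in $G_v$ is therefore a chain $v_0,v_1,\dots$. Form the bags as before. List those with top $v_0$, then those with top $v_1$, and so on. Among the bags with top $v_i$, put the one that contains $v_{i+1}$ last. This is a path decomposition with frames of size at most two.

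Lemma 3(b) again gives $G_v\in\mathcal L_{(h+1)(k+1)}(n)$ for vertices of rank $h$. Ranks are less than $m$, and Theorem 4 completes the proof. ∎
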